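\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[numberlike=theorem]{lemma}
\declaretheorem[numberlike=theorem]{claim}
\declaretheorem[numberlike=theorem]{fact}
\declaretheorem[numberlike=theorem,style=remark]{remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\spn}{\mathsf{span}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}

\title{The Round Complexity of Reducing Matroid Intersection\\ to Single-Matroid Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $r$ be the size of a largest common independent set of two matroids on $n$ elements.
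The auction algorithm of Blikstad and Tu (2024) comes within $\eps n$ of $r$ in $O(1/\eps^2)$ rounds, where a round solves one easy problem in each matroid separately.
We ask whether some other single-matroid problem, however hard, gives a \emph{multiplicative} approximation in a number of rounds independent of $n$.
The answer is no. Letting two players hold one matroid each and exchange arbitrary messages of polynomial length, we prove:
\begin{itemize}
\item For every fixed $\eps\in(0,1)$, a $(1-\eps)$-approximation takes $\Theta(\log n/\log\log n)$ rounds. The lower bound holds even for estimating $r$ within a polylogarithmic factor.
\item Below this threshold, the best approximation ratio achievable in $k\ge4$ rounds is $n^{\Theta(1/k)}$. The lower bound holds even with $2^{n^{\Omega(1/k)}}$ bits of communication.
\end{itemize}
The hard instances come from a new family of matroids. It extends the construction of Balcan and Harvey to low-rank sets that have large pairwise intersections.
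\end{abstract}

\section{Introduction}

\paragraph{Matroid Intersection.}
The input to matroid intersection is a pair of matroids $\M_1,\M_2$ on a ground set $V$, and the task is to find a set of maximum size that is independent in each of them.
Bipartite matching and tree packing are two familiar special cases.
We write $n$ for $|V|$ and $r$ for the optimum.

\paragraph{Rounds of Single-Matroid Problems.}
Blikstad and Tu~\cite{BT24} gave an approximation algorithm that never examines the two matroids together.
In each round it finds a maximum-weight basis of $\M_1$ and one of $\M_2$, and then updates the weights.
After $O(1/\eps^2)$ rounds it has a solution of size $r-\eps n$.
This guarantee is empty when $r\ll n$.
To reach size $(1-\eps)r$ their algorithm takes $O(n/(r\eps^2))$ rounds, or $O(\log^2 n/\eps^4)$ rounds when combined with the sparsification of Quanrud~\cite{Qua24}.

There is reason to hope that the dependence on $n$ can be removed.
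In the streaming model, auctions give a $(1-\eps)$-approximation in $O(1/\eps^2)$ passes, both for bipartite matching~\cite{ALT21} and, by recent work of Huang and Kobayashi~\cite{HK26}, for matroid intersection.
A pass, however, may go back and forth between the two matroids many times.
So we ask:
\begin{quote}
\emph{If the maximum-weight basis may be replaced by any single-matroid problem whatsoever, how many rounds does a multiplicative approximation need?}
\end{quote}

\paragraph{Two-Party Protocols.}
To cover all single-matroid problems at once, we give $\M_1$ to Alice and $\M_2$ to Bob.
They share random bits and have unlimited computing power.
In a \emph{$k$-round protocol} they take turns sending $k$ messages in total, and the output is determined by the messages and the random bits.
A protocol has \emph{ratio} $\beta$ if on every input, with probability at least $2/3$, it outputs a number in $[r/\beta,r]$.

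Consider any algorithm that works in $k$ batches, where a batch consists of $\poly(n)$ questions, each about a single matroid and each with a $\poly(n)$-bit answer.
It yields a $(k+1)$-round protocol with polynomial communication: Alice answers her part of batch $1$, Bob his part of batches $1$ and $2$, Alice her part of batches $2$ and $3$, and so on.
A lower bound for protocols therefore applies to all oracles at once.

\paragraph{A New Family of Matroids.}
A matroid with a short description can be sent in one message, so a lower bound needs matroids that store superpolynomially many bits.
Balcan and Harvey~\cite{BH18} built such matroids by giving low rank to each of a huge number of nearly disjoint sets.
We need to store \emph{pointers}.
For each $i$, all of the $i$-th set should have low rank except for a small part, and the location of that part should name the next set.
For the pointers to be chained cheaply, two of the low-rank sets have to share about as many elements as the rank of the whole matroid.
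Our main technical step (Lemma~\ref{lem:main}) shows that this is possible: it is enough for the \emph{triple} intersections to be small.

\paragraph{Our Results.}
Our main result is the following lower bound.

\begin{restatable}{theorem}{Lower}\label{thm:lower}
Let $n$ be sufficiently large, let $1\le k\le \frac{\log n}{400\log\log n}$, and let $\beta=n^{1/(200k)}$.
Every $k$-round protocol for matroid intersection with ratio $\beta$ communicates at least $2^{\beta}$ bits.
\end{restatable}

In this range $\beta\ge\log^2 n$, so $2^\beta$ is superpolynomial.
Hence every reduction to single-matroid problems needs $\Omega(\log n/\log\log n)$ rounds to achieve a constant, or even polylogarithmic, ratio.
The trade-off is optimal up to the constant in the exponent.

\begin{restatable}{theorem}{Tradeoff}\label{thm:tradeoff}
For every $k\ge4$ there is a $k$-round protocol with $\poly(n)$ communication that, with high probability, finds a common independent set of size $\Omega(r/n^{64/k})$.
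\end{restatable}

The threshold $\log n/\log\log n$ is optimal too. Let $\Lambda(D)=\log(D+16)/\log\log(D+16)$.

\begin{restatable}{theorem}{Upper}\label{thm:upper}
For every $\eps\in(0,1)$ there is a protocol with $\poly(1/\eps)\cdot\Lambda(n/r)$ rounds and $\poly(n/\eps)$ communication that, with high probability, finds a common independent set of size at least $(1-\eps)r$.
\end{restatable}

For fixed $\eps$, the answer to our question is thus $\Theta(\log n/\log\log n)$.
We do not determine the optimal dependence on $\eps$.

\begin{remark}
Let $\rank_2^*$ be the rank function of the dual of $\M_2$.
Then $\max_A\,[\rank_1(A)+\rank_2^*(V\setminus A)]=r+n-\rank(\M_2)$.
So with polynomial communication, computing the optimal welfare of just \emph{two} bidders with matroid rank valuations, which are gross substitutes, takes $\Omega(\log n/\log\log n)$ rounds.
\end{remark}

\paragraph{Related Work.}
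Exact matroid intersection needs $\tilde\Omega(n^{1/3})$ rounds of independence queries~\cite{KUW88} or rank queries~\cite{CCK21}.
The matroids in those proofs have short descriptions, so two messages solve them in our model.
Harvey~\cite{Har08} split the two matroids between two players, as we do, and proved a linear lower bound on the total communication.
Huang and Sellier~\cite{HS24} studied one-way protocols in a different model, where the players split the elements.
We know of no earlier superconstant round lower bound for matroid intersection that allows arbitrary polynomial communication.

Trade-offs between rounds and approximation are known for allocation problems with many players~\cite{DNO14,ANRW15,Ass17}, and for matching in the LOCAL model~\cite{KMW16}.
There each player sees a small part of the input, whereas here each sees an entire matroid.
For two bidders with XOS valuations, simultaneous protocols were studied in~\cite{BMW18}.

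Our protocols are assembled from known ideas.
The reweighting step follows Clarkson~\cite{Cla95} and its use for matchings and matroids in~\cite{Ass24,Qua24}.
The case distinction that saves a $\log\log$ factor follows the distributed vertex cover algorithm of Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17}.

\section{Preliminaries}

Logarithms are in base $2$, and $x(A)=\sum_{e\in A}x(e)$.

\paragraph{Matroid.}
We specify a matroid on $V$ by its rank function.
An integer-valued function on $2^V$ is the rank function of a matroid if and only if it is monotone, submodular, and satisfies $0\le\rank(A)\le|A|$.
A set $A$ is independent if $\rank(A)=|A|$.
We write $\rank(A\mid S)=\rank(A\cup S)-\rank(S)$.
This is the rank function of the contraction $\M/S$, which we keep on the ground set $V$, with the elements of $S$ as loops.
Both of our constructions use the following direct consequence of submodularity and monotonicity.

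\begin{fact}\label{fact:uncross}
If $f$ is monotone and submodular and $C''\subseteq C\cap C'$, then for all sets $A,A'$,
\[ f(A\cup C)+f(A'\cup C')\ge f(A\cup A'\cup C\cup C')+f((A\cap A')\cup C''). \]
\end{fact}

\paragraph{Matroid Intersection.}
We assume $r\ge1$ in our protocols, since the players can test this by exchanging their sets of loops.
We use Edmonds' min-max theorem and the guarantee of the auction algorithm.

\begin{fact}[\cite{Edm70}]\label{fact:edmonds}
We have $r=\min_{A\subseteq V}\,[\rank_1(A)+\rank_2(V\setminus A)]$.
\end{fact}

\begin{fact}[{\cite[Lemmas 3.2 and 3.4]{BT24}}]\label{fact:auction}
For $\eps\in(0,1)$ and $\Delta>0$, a common independent set of size at least $r-\eps r-\Delta$ can be found in $O(1+n/(\eps\Delta))$ rounds, where each message is a basis.
\end{fact}

\paragraph{Pointer Chasing.}
Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$.
Let $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$.
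Define $p_0=1$ and $p_j=f_j(p_{j-1})$.

\begin{theorem}[\cite{NW93}; see also \cite{Yeh20}]\label{thm:pc}
A public-coin protocol with at most $h-1$ rounds that outputs the parity of $p_h$ with error at most $1/3$ communicates $\Omega(N/h^2)-O(h\log N)$ bits.
\end{theorem}

The usual statement allows $h$ rounds with Bob speaking first.
This includes $h-1$ rounds with either player speaking first.

\paragraph{Rounding.}
A fractional solution can be rounded with constant loss by the standard sampling argument (see, e.g.,~\cite{CVZ14}).
The proof is in Appendix~\ref{app:round}.

\begin{restatable}{lemma}{Round}\label{lem:round}
Suppose both players know a vector $x\ge0$ with $x(T)\le\rank_i(T)$ for all $T\subseteq V$ and $i\in\{1,2\}$.
In two rounds and $O(n^3)$ bits they can find a common independent set which, with probability at least $1-e^{-n}$, has size at least $x(V)/4$.
\end{restatable}

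\section{The Hard Matroids}

We first construct matroids in which many overlapping sets have low rank.

\begin{lemma}\label{lem:main}
Let $\alpha,t$ be positive integers and let $R=128\alpha^4t$.
Let $U_1,\dots,U_N$ be subsets of a finite set $E$ with $|U_i\cap U_j\cap U_l|\le t$ for all distinct $i,j,l$.
There is a matroid on $E$ of rank at most $R$ such that
\begin{enumerate}
\item[(i)] $\rank(U_i)\le R/\alpha$ for every $i$, and
\item[(ii)] every $G\subseteq E$ with $|G|\le R$ and $|G\cap U_i|\le t$ for all $i$ is independent.
\end{enumerate}
\end{lemma}

Nothing is assumed about $N$, the sizes $|U_i|$, or the pairwise intersections $U_{ij}=U_i\cap U_j$.
As in~\cite{BH18}, the rank of a set will be the cheapest way to cover it by a few special sets and by single elements, capped at $R$.
What is new is that the intersections $U_{ij}$ are special sets too, with a smaller price of their own, which is refunded when both $U_i$ and $U_j$ are bought.
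The prices of $U_{ij}$ and $U_i$ are
\[ \sigma=32\alpha^2t \qquad\text{and}\qquad \rho=4\alpha\sigma=R/\alpha. \]

A \emph{pattern} is a pair $P=(J,F)$, where $J\subseteq[N]$ and $F\subseteq\binom{[N]}{2}$ contains every pair that meets $J$.
Patterns are closed under componentwise union and intersection.
Let $F^\circ$ be the set of \emph{free} pairs of $P$, meaning the pairs in $F$ that are disjoint from $J$.
Define
\begin{align*}
U(P)&=\bigcup_{i\in J}U_i\ \cup\bigcup_{ij\in F}U_{ij},\\
\nu(P)&=\sum_{i\in J}(|U_i|-\rho)+\sum_{ij\in\binom{[N]}{2}}(|U_{ij}|-\sigma)\bigl(\mathbf 1_{ij\in F}-\mathbf 1_{i\in J}-\mathbf 1_{j\in J}\bigr),
\end{align*}
and let $g(P)=|U(P)|-\nu(P)$ be the \emph{cost} of $P$.
The last bracket equals $1$ for free pairs, $-1$ for pairs inside $J$, and $0$ for all other pairs.
Since $\nu$ is linear in the indicator vectors of $J$ and $F$,
\begin{equation}\label{eq:modular}
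\nu(P)+\nu(P')=\nu(P\cup P')+\nu(P\cap P').
\end{equation}
Call $P$ \emph{small} if $|J|\le2\alpha$ and $|F^\circ|\le8\alpha^2$.
Call it \emph{moderate} if $|J|\le4\alpha$ and $|F^\circ|\le20\alpha^2$.

\begin{claim}\label{claim:closed}
The union and the intersection of two small patterns are moderate.
\end{claim}
\begin{proof}
Let $P=(J,F)$ and $P'=(J',F')$ be small. Clearly $|J\cup J'|\le4\alpha$.
A free pair of $P\cup P'$ is free in $P$ or in $P'$.
A free pair of $P\cap P'$ that is free in neither meets $J$ and $J'$ but not $J\cap J'$, so it has one end in $J\setminus J'$ and the other in $J'\setminus J$.
There are at most $4\alpha^2$ such pairs, and $8\alpha^2+8\alpha^2+4\alpha^2=20\alpha^2$.
\end{proof}

\begin{claim}\label{claim:cost}
A moderate pattern has $g(P)\ge\frac12(\rho|J|+\sigma|F^\circ|)$.
In particular, if it is not small then $g(P)\ge R$.
\end{claim}
\begin{proof}
By definition, $g(P)=\rho|J|-\sigma\binom{|J|}{2}+\sigma|F^\circ|-\xi$, where
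\[ \xi=\sum_{i\in J}|U_i|-\sum_{ij\in\binom J2}|U_{ij}|+\sum_{ij\in F^\circ}|U_{ij}|-|U(P)|. \]
Consider an element of $U(P)$ that lies in $a$ of the sets $U_i$ with $i\in J$, and in $b$ of the sets $U_{ij}$ with $ij\in F^\circ$.
It contributes $a-\binom a2+b-1$ to $\xi$.
This is at most $b\le ab$ if $a\ge1$, and it equals $b-1\le\binom b2$ if $a=0$.
An index in $J$ together with a free pair involves three distinct indices, and two distinct free pairs involve at least three.
Summing $ab+\binom b2$ over all elements therefore gives $\xi\le t|J||F^\circ|+t\binom{|F^\circ|}{2}$. Hence
\[ g(P)\ge|J|\Bigl(\rho-\frac{\sigma|J|}{2}\Bigr)+|F^\circ|\Bigl(\sigma-t|J|-\frac{t|F^\circ|}{2}\Bigr). \]
For a moderate pattern, $\sigma|J|/2\le2\alpha\sigma=\rho/2$ and $t|J|+t|F^\circ|/2\le14\alpha^2t\le\sigma/2$.
This proves the first statement.
The second follows because $\frac12\rho\cdot2\alpha=\frac12\sigma\cdot8\alpha^2=R$.
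\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
For $A\subseteq E$ and a pattern $P$, let
\[ c(A,P)=g(P)+|A\setminus U(P)|=|A\cup U(P)|-\nu(P), \]
and define $\rank(A)=\min\{R,\ \min_{P\text{ small}}c(A,P)\}$.
This function is integer-valued and monotone.
It is nonnegative by Claim~\ref{claim:cost}, and the empty pattern shows that $\rank(A)\le|A|$.

To check submodularity, take $A,A'\subseteq E$.
If $\rank(A)=R$, then $\rank(A\cup A')\le\rank(A)$ and $\rank(A\cap A')\le\rank(A')$, and we are done. The case $\rank(A')=R$ is symmetric.
Otherwise the two ranks are attained by small patterns $P$ and $P'$.
We have $U(P\cup P')=U(P)\cup U(P')$ and $U(P\cap P')\subseteq U(P)\cap U(P')$.
So Fact~\ref{fact:uncross} for the cardinality function, together with \eqref{eq:modular}, gives
\[ c(A,P)+c(A',P')\ge c(A\cup A',P\cup P')+c(A\cap A',P\cap P'). \]
By Claims~\ref{claim:closed} and~\ref{claim:cost}, each pattern on the right is either small or has cost at least $R$.
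In both cases the corresponding term is at least the rank of its set.
Thus $\rank$ is the rank function of a matroid.

For (i), use the pattern with $J=\{i\}$ and no free pairs, which covers $U_i$ at cost $\rho$.
For (ii), every small pattern satisfies $|G\cap U(P)|\le t(|J|+|F^\circ|)\le g(P)$ by Claim~\ref{claim:cost}.
So $c(G,P)\ge|G|$, and $\rank(G)=|G|$.
\end{proof}

\subsection{Storing One Pointer}

Fix positive integers $\alpha$ and $L$, and set
\[ q=256\alpha^4,\qquad s=q^2L,\qquad m=q^3L,\qquad N=\lfloor e^{L/9}\rfloor. \]
We represent the pointer value $i\in[N]$ by a set $Z_i\subseteq[m]$.

\begin{claim}
There are sets $Z_1,\dots,Z_N\subseteq[m]$ of size $s$ such that any two share at most $2qL$ elements and any three share at most $2L$ elements.
\end{claim}
\begin{proof}
Split $[m]$ into $s$ blocks of size $q$, and let each $Z_i$ pick one uniformly random element from each block, all independently.
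The size of a pairwise intersection is binomial with mean $qL$, and that of a triple intersection is binomial with mean $L$.
By the Chernoff bound, each exceeds twice its mean with probability at most $e^{-L/3}$.
There are fewer than $N^3\le e^{L/3}$ pairs and triples.
\end{proof}

Fix such a family, known to both players.
For $Y\subseteq[m]$ write $\overline Y=[m]\setminus Y$.
The next lemma stores an arbitrary table $i\mapsto Y_i$ in one matroid.

\begin{lemma}\label{lem:gadget}
For any $Y_1,\dots,Y_N\subseteq[m]$ of size at most $s$, there is a matroid on $[m]^2$ of rank at most $s^2$ in which, for every $i$, the set $Z_i\times Y_i$ is independent and $\rank(Z_i\times\overline{Y_i})\le s^2/\alpha$.
\end{lemma}
\begin{proof}
Let $U_i=Z_i\times\overline{Y_i}$ and $t=2q^3L^2$.
Any three of the $U_i$ share at most $2L\cdot m=t$ elements, so Lemma~\ref{lem:main} applies with $R=128\alpha^4t=q^4L^2=s^2$.
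The set $Z_i\times Y_i$ has at most $s^2$ elements and is disjoint from $U_i$.
It meets every other $U_j$ in at most $2qL\cdot s=t$ elements.
It is therefore independent.
\end{proof}

\subsection{Chaining the Pointers}

Each player has to combine several tables into one matroid.
We use a standard kind of convolution.
Let $\N$ be a matroid on $E$ and $\M$ a matroid on $E'$.
For $A\subseteq E\times E'$ and $e\in E$, let $A_e=\{e':(e,e')\in A\}$.
Define $\N\circ\M$ on $E\times E'$ by
\begin{equation}\label{eq:compose}
\rank(A)=\min_{T\subseteq E}\Bigl[\rank(\M)\cdot\rank_\N(T)+\sum_{e\in E\setminus T}\rank_\M(A_e)\Bigr].
\end{equation}

\begin{lemma}\label{lem:compose}
$\N\circ\M$ is a matroid. For $X\subseteq E$ and $Y\subseteq E'$ it satisfies:
\begin{enumerate}
\item[(a)] $\rank(X\times E')\le\rank_\N(X)\cdot\rank(\M)$;
\item[(b)] $\rank(X\times Y)\le|X|\cdot\rank_\M(Y)$;
\item[(c)] if $X$ is independent in $\N$ and $Y$ is independent in $\M$, then $X\times Y$ is independent.
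\end{enumerate}
\end{lemma}
\begin{proof}
The function \eqref{eq:compose} is integer-valued, monotone and nonnegative, and $T=\emptyset$ shows that it is at most $|A|$.
Let $f(A)=\sum_{e\in E}\rank_\M(A_e)$, which is monotone and submodular.
The bracket in \eqref{eq:compose} equals
\[ \rank(\M)\cdot(\rank_\N(T)-|T|)+f(A\cup(T\times E')). \]
By Fact~\ref{fact:uncross}, this is jointly submodular in $(A,T)$, so its minimum over $T$ is submodular in $A$.

For (a) take $T=X$, and for (b) take $T=\emptyset$.
For (c), the bracket is at least $|Y|\,|X\cap T|+|Y|\,|X\setminus T|=|X\times Y|$ for every $T$.
\end{proof}

\paragraph{The Instance.}
Let $h\ge3$ be odd, and let $(f_A,f_B)$ be an input to pointer chasing on $[N]$.
The ground set is $[m]^{h+1}$, with coordinates $(v_0,\dots,v_h)$.
We define matroids $\N_0,\dots,\N_{h+1}$ as follows.
\begin{itemize}
\item $\N_0$ is on the coordinate $v_0$. Its independent sets are the subsets of $Z_{p_0}$.
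\item For $1\le j<h$, $\N_j$ is on the coordinates $(v_{j-1},v_j)$. It is the matroid of Lemma~\ref{lem:gadget} with $Y_i=Z_{f_j(i)}$.
\item $\N_h$ is defined in the same way, except that $Y_i=\emptyset$ whenever $f_h(i)$ is even.
\item $\N_{h+1}$ is on the coordinate $v_h$. It is the uniform matroid of rank $s$.
\end{itemize}
Without communicating, Alice and Bob can form
\[ \M_1=\N_1\circ(\N_3\circ(\cdots\circ\N_h)) \qquad\text{and}\qquad \M_2=\N_0\circ(\N_2\circ(\cdots\circ\N_{h+1})). \]
In each product every coordinate belongs to exactly one factor, and a factor on $w$ coordinates has rank at most $s^w$.

\begin{lemma}\label{lem:gap}
If $p_h$ is odd, then $r=s^{h+1}$. If $p_h$ is even, then $r\le h\,s^{h+1}/\alpha$.
\end{lemma}
\begin{proof}
Let $T_j=Z_{p_j}$ for $0\le j\le h$, except that $T_h=\emptyset$ if $p_h$ is even.
For $1\le j\le h$, Lemma~\ref{lem:gadget} with $i=p_{j-1}$ says that in $\N_j$ the set $T_{j-1}\times T_j$ is independent and the set $T_{j-1}\times\overline{T_j}$ has rank at most $s^2/\alpha$.

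Suppose $p_h$ is odd.
Then $T_0\times\dots\times T_h$ has size $s^{h+1}$ and is independent in both matroids by Lemma~\ref{lem:compose}(c).
Both matroids have rank at most $s^{h+1}$ by Lemma~\ref{lem:compose}(a).

Suppose $p_h$ is even.
As $T_h=\emptyset$, every element has a first coordinate $j$ with $v_j\notin T_j$.
So the ground set is the union of the sets
\[ C_j=T_0\times\dots\times T_{j-1}\times\overline{T_j}\times[m]^{h-j},\qquad 0\le j\le h. \]
The set $C_0$ has rank $0$ in $\M_2$ by Lemma~\ref{lem:compose}(a).
For $j\ge1$, consider the one of $\M_1,\M_2$ that has $\N_j$ as a factor.
Apply Lemma~\ref{lem:compose}(b) to the factors before $\N_j$, which occupy the coordinates $v_0,\dots,v_{j-2}$.
Then apply Lemma~\ref{lem:compose}(a) to $\N_j$ and the factors after it.
This bounds the rank of $C_j$ by
\[ s^{j-1}\cdot\frac{s^2}{\alpha}\cdot s^{h-j}=\frac{s^{h+1}}{\alpha}. \]
A common independent set thus avoids $C_0$ and has at most $s^{h+1}/\alpha$ elements in each of $C_1,\dots,C_h$.
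\end{proof}

\Lower*

\begin{proof}
Let $h$ be the odd number in $\{k+1,k+2\}$, and take $\alpha=L=\lceil\beta^2\rceil$.
Since $\beta\ge\log^2n$ and $n$ is large, we have $h<\beta$ and $m=2^{24}\alpha^{13}\le\beta^{27}$.
As $h+1\le4k$, the instance has $m^{h+1}\le\beta^{108k}\le n$ elements.
We pad it to exactly $n$ elements with loops.

Run a $k$-round protocol with ratio $\beta$ on this instance, and suppose it succeeds.
By Lemma~\ref{lem:gap}, its output is at least $s^{h+1}/\beta$ if $p_h$ is odd, and at most $h\,s^{h+1}/\alpha<s^{h+1}/\beta$ if $p_h$ is even.
So it determines the parity of $p_h$ in $k\le h-1$ rounds with error at most $1/3$.
By Theorem~\ref{thm:pc} it communicates $\Omega(N/h^2)-O(h\log N)$ bits.
Since $N\ge e^{\beta^2/9}-1$ and $h<\beta$, this exceeds $2^\beta$ for large $n$.
\end{proof}

\begin{remark}
When $p_h$ is odd, the unpadded instance has $n/r=q^{h+1}$, whatever the value of $L$.
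Fix $h$, take $\alpha=2h+1$, and let $L\to\infty$. Then $q^{h+1}=h^{O(h)}$, while $N$ is superpolynomial in $n$.
So for constant $D$, distinguishing $r\ge n/D$ from $r<n/(2D)$ with polynomial communication can require $\Omega(\log D/\log\log D)$ rounds.
The bound of Theorem~\ref{thm:upper} is therefore also tight as a function of $n/r$.
The same instances show that additive error $\eps n$ needs $\Omega(\log(1/\eps)/\log\log(1/\eps))$ rounds.
We do not know whether it needs $(1/\eps)^{\Omega(1)}$ rounds.
\end{remark}

\section{The Reweighting Protocol}

The players keep a common independent set $S$ and a weight $y(e)$ for each element, and they work with a guess $R$ for $r$.
In each iteration they scale $y$ to a vector $x$ of total mass $R/8$, and each player announces the set on which $x$ overloads his or her matroid the most.
Outside these two sets, $x$ is a fractional common independent set.
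If this part carries more than a $1/\lambda$ fraction of the mass, they round it and enlarge $S$.
If not, they can multiply its weights by $\lambda$ while at most doubling the total weight.
Either step makes progress. The protocol is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[!htb]
\caption{Reweighting protocol for matroid intersection}\label{alg:main}
\DontPrintSemicolon
\KwIn{Matroids $\M_1,\M_2$; integers $R\ge1$ and $\lambda\ge256$.}
\KwOut{If $R\le r$, a common independent set $S$ with $|S|\ge R/4$.}
$S\gets\emptyset$, and $y(e)\gets1$ for all $e\in V$.\;
\While{$|S|<R/4$}{
  $x\gets\frac R8\cdot y/y(V)$.\;
  Player $i\in\{1,2\}$ sends a set $A_i\subseteq V$ maximizing $x(A_i)-\rank_i(A_i\mid S)$.\;
  $W\gets V\setminus(A_1\cup A_2)$.\;
  \eIf{$y(W)\le y(V)/\lambda$}{
    \emph{Reweight:} $y(e)\gets\lambda\,y(e)$ for all $e\in W$.\;
  }{
    \emph{Augment:} apply Lemma~\ref{lem:round} to $\M_1/S$, $\M_2/S$ and the restriction of $x$ to $W$, and add the result to $S$.\;
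  }
}
\Return $S$.
\end{algorithm}

Both players can compute $S$ and $y$ from the messages.
An iteration takes at most four rounds, and we pad it to exactly four.
All our protocols use Lemma~\ref{lem:round} only $\poly(n)$ times, so from now on we assume that it never fails.
The next claim shows in particular that the lemma applies.

\begin{claim}\label{claim:sets}
In every iteration and for $i\in\{1,2\}$, we have $\rank_i(A_i)<3R/8$, and $x(T)\le\rank_i(T\mid S)$ for all $T\subseteq W$.
\end{claim}
\begin{proof}
Comparing $A_i$ with the empty set gives $\rank_i(A_i\mid S)\le x(A_i)\le R/8$.
So $\rank_i(A_i)\le|S|+R/8<3R/8$.
Comparing $A_i$ with $A_i\cup T$ gives $x(T)\le\rank_i(A_i\cup T\mid S)-\rank_i(A_i\mid S)\le\rank_i(T\mid S)$.
\end{proof}

\paragraph{Number of Rounds.}
We count the two kinds of iterations separately.

\begin{lemma}\label{lem:iter}
Let $R\le r$. Algorithm~\ref{alg:main} reweights at most $8\log(n/R)/\log\lambda$ times.
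Each augmentation adds at least $R/(32\lambda)$ elements to $S$, so there are at most $8\lambda$ augmentations.
\end{lemma}
\begin{proof}
Fix a common independent set $I$ of size $R$.
By Claim~\ref{claim:sets}, $|I\cap A_i|<3R/8$ in every iteration, so $|I\cap W|\ge R/4$.
After $j$ reweightings we thus have $\prod_{e\in I}y(e)\ge\lambda^{jR/4}$, and the AM--GM inequality gives $y(I)\ge R\lambda^{j/4}$.
Each reweighting at most doubles $y(V)$, so $y(V)\le n2^j\le n\lambda^{j/8}$.
Hence $\lambda^{j/8}\le n/R$.

In an augmentation $x(W)>R/(8\lambda)$, and Lemma~\ref{lem:round} returns at least $x(W)/4$ elements.
\end{proof}

\Tradeoff*

\begin{proof}
Let $j=\lfloor k/4\rfloor\ge k/8$ and $\lambda=\lceil256\,n^{8/j}\rceil$. We may assume $k\le n$.
Run $j$ iterations for all guesses $R\in[n]$ side by side, and output the largest set found.
By Lemma~\ref{lem:iter}, the run with $R=r$ reweights fewer than $j$ times.
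It therefore augments at least once, and finds at least $r/(32\lambda)$ elements.
\end{proof}

To get a constant ratio we let the protocol run to the end.

\begin{lemma}\label{lem:const}
\emph{(i)} Given $R\ge1$, in $O(\Lambda(n/R))$ rounds the players can find a common independent set which has size at least $R/4$ if $R\le r$.
\emph{(ii)} Without knowing $r$, in $O(\Lambda(n/r))$ rounds they can find one of size at least $r/4$.
\end{lemma}
\begin{proof}
For (i) we may assume $R\le n$. Take $\lambda=\max\{256,\lceil\sqrt{\log(n/R)}\,\rceil\}$.
By Lemma~\ref{lem:iter}, there is an absolute constant $C$ such that the protocol returns within $b(R)=\lceil C\Lambda(n/R)\rceil$ rounds whenever $R\le r$.
Stop it after $b(R)$ rounds and output the current set $S$.

For (ii), run (i) for all $R\in[n]$ side by side.
Call a guess $R$ successful if its run outputs at least $R/4$ elements, and output the set of the largest successful guess.
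That guess is at least $r$.
Since $b$ is nonincreasing, all runs with $R\ge r$ have ended by round $b(r)$, so the players have identified it by then.
\end{proof}

Theorem~\ref{thm:upper} follows by using Lemma~\ref{lem:const} to shrink the ground set to $\poly(1/\eps)\cdot r$ elements, where the additive guarantee of the auction algorithm is enough.
We give the details in Appendix~\ref{app:boost}.

\begin{thebibliography}{ANRW15}\small

\bibitem[ALT21]{ALT21} S.~Assadi, S.~C. Liu, and R.~E. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. \emph{SOSA}, 2021.

\bibitem[ANRW15]{ANRW15} N.~Alon, N.~Nisan, R.~Raz, and O.~Weinstein. Welfare maximization with limited interaction. \emph{FOCS}, 2015.

\bibitem[Ass17]{Ass17} S.~Assadi. Combinatorial auctions do need modest interaction. \emph{EC}, 2017.

\bibitem[Ass24]{Ass24} S.~Assadi. A simple $(1-\eps)$-approximation semi-streaming algorithm for maximum (weighted) matching. \emph{SOSA}, 2024.

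\bibitem[BCS17]{BCS17} R.~Bar-Yehuda, K.~Censor-Hillel, and G.~Schwartzman. A distributed $(2+\eps)$-approximation for vertex cover in $O(\log\Delta/\eps\log\log\Delta)$ rounds. \emph{J. ACM}, 2017.

\bibitem[BH18]{BH18} M.-F. Balcan and N.~J.~A. Harvey. Submodular functions: learnability, structure, and optimization. \emph{SIAM J. Comput.}, 2018.

\bibitem[BMW18]{BMW18} M.~Braverman, J.~Mao, and S.~M. Weinberg. On simultaneous two-player combinatorial auctions. \emph{SODA}, 2018.

\bibitem[BS15]{BS15} A.~Bernstein and C.~Stein. Fully dynamic matching in bipartite graphs. \emph{ICALP}, 2015.

\bibitem[BT24]{BT24} J.~Blikstad and T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. arXiv, October 2024; \emph{SOSA}, 2025.

\bibitem[Bub15]{Bub15} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.}, 2015.

\bibitem[CCK21]{CCK21} D.~Chakrabarty, Y.~Chen, and S.~Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. Preliminary version in \emph{FOCS}, 2021.

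\bibitem[Cla95]{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.

\bibitem[CVZ14]{CVZ14} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.}, 2014.

\bibitem[DNO14]{DNO14} S.~Dobzinski, N.~Nisan, and S.~Oren. Economic efficiency requires interaction. \emph{STOC}, 2014.

\bibitem[Edm70]{Edm70} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem[Har08]{Har08} N.~J.~A. Harvey. Matroid intersection, pointer chasing, and Young's seminormal representation of $S_n$. \emph{SODA}, 2008.

\bibitem[HK26]{HK26} C.-C. Huang and Y.~Kobayashi. Auction-based algorithms for matroid intersection: near-linear query complexity and constant-pass semi-streaming. arXiv:2609.38685, 2026.

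\bibitem[HS24]{HS24} C.-C. Huang and F.~Sellier. Robust sparsification for matroid intersection with applications. \emph{SODA}, 2024.

\bibitem[KMW16]{KMW16} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: lower and upper bounds. \emph{J. ACM}, 2016.

\bibitem[KUW88]{KUW88} R.~M. Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{J. Comput. Syst. Sci.}, 1988.

\bibitem[NW93]{NW93} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.

\bibitem[Qua24]{Qua24} K.~Quanrud. Adaptive sparsification for matroid intersection. \emph{ICALP}, 2024.

\bibitem[Yeh20]{Yeh20} A.~Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combin. Probab. Comput.}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\Round*

\begin{proof}
Let $z=x(V)$. If $z=0$, output the empty set. If $0<z\le4$, output any one element with $x(e)>0$.
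So assume $z>4$.

For $b\in[0,1]$, let $T_b$ contain each element $e$ independently with probability $b\,x(e)$, and let $F_i(b)=\E[\rank_i(T_b)]$.
Writing $\spn_i$ for the span in $\M_i$, we have
\[ F_i'(b)=\sum_e x(e)\,\E[\rank_i(T_b\cup\{e\})-\rank_i(T_b\setminus\{e\})]\ \ge\ \E[x(V\setminus\spn_i(T_b))]\ \ge\ z-F_i(b). \]
Hence $F_i(b)\ge(1-e^{-b})z$.

The players sample $T=T_{1/2}$.
Alice sends a maximal $\M_1$-independent subset $T'\subseteq T$, and Bob sends a maximal $\M_2$-independent subset $T''\subseteq T'$.
Then $|T''|\ge\rank_2(T)-|T\setminus T'|=\rank_1(T)+\rank_2(T)-|T|$, so
\[ \E|T''|\ge\bigl(2(1-e^{-1/2})-\tfrac12\bigr)z\ge0.28z. \]
Since $|T''|\le n$, we get $|T''|\ge z/4$ with probability at least $0.03z/n\ge1/(9n)$.
The players run $9n^2$ independent trials side by side and keep the best.
\end{proof}

\section{From a Constant Factor to \texorpdfstring{$1-\eps$}{1-eps}}\label{app:boost}

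We grow a small set $K\subseteq V$ until it contains a nearly optimal solution.
Progress is measured by a dual objective with a quadratic regularizer.
Quadratic potentials play a similar role for the sparsifiers of~\cite{BS15,HS24}.

Assume that $1/\eps$ is an integer, and that it is $O(n)$, since an error below $1$ already means an exact solution.
By Lemma~\ref{lem:const}(ii), the players can find an integer $R$ with $r\le R\le4r$.
They truncate both matroids to rank at most $R$, which does not change the common independent sets.
Let $r(K)$ be the size of a largest common independent subset of $K$.

Let $\varphi(u)=u+\eps u^2$. For $\pi\in[0,1]^K$ define
\[ \Psi_K(\pi)=\max_{I_1,I_2}\Bigl[\sum_{e\in I_1}\varphi(\pi_e)+\sum_{e\in I_2}\varphi(1-\pi_e)\Bigr], \]
where $I_i$ ranges over the $\M_i$-independent subsets of $K$.
Let $\psi(K)=\min_\pi\Psi_K(\pi)$.
Taking $\pi$ to be the indicator vector of a minimizer in Fact~\ref{fact:edmonds}, applied on $K$, gives
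\begin{equation}\label{eq:psi}
0\le\psi(K)\le(1+\eps)\,r(K)\le2R.
\end{equation}
By the correctness of the greedy algorithm,
\begin{equation}\label{eq:layers}
\Psi_K(\pi)=\int_0^1\Bigl[\varphi'(u)\,\rank_1(\{\pi\ge u\})+\varphi'(1-u)\,\rank_2(\{\pi\le u\})\Bigr]\,du,
\end{equation}
where $1\le\varphi'\le3$ on $[0,1]$.

\paragraph{One Phase.}
Let $\gamma=\eps^4/25$. A phase enlarges $K$ to a set $K'$ in three steps.
\begin{enumerate}
\item Find $\pi\in[0,1]^K$ with $\Psi_K(\pi)\le\psi(K)+\gamma R$.
\item For each integer $0\le j<1/\eps$, let
\[ A_j=\{e\in K:\pi_e\ge(j-1)\eps\}\qquad\text{and}\qquad B_j=\{e\in K:\pi_e\le(j+2)\eps\}. \]
Apply Lemma~\ref{lem:const}(i) with the guess $\lceil\eps R\rceil$ to the matroids $\M_1/A_j$ and $\M_2/B_j$ on $V$. Call the result $S_j$.
\item Let $K'=K\cup\bigcup_jS_j$.
\end{enumerate}

\begin{lemma}\label{lem:phase}
If $\psi(K')\le\psi(K)+\gamma R$, then $r(K)\ge r-7\eps R$.
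\end{lemma}
\begin{proof}
Let $\pi'$ minimize $\Psi_{K'}$, and let $\bar\pi=(\pi+\pi')/2$ on $K$.
Let $I_1,I_2\subseteq K$ attain the maximum in $\Psi_K(\bar\pi)$, and let $\Phi(\cdot)$ be the bracket in the definition of $\Psi_K$ for these two fixed sets.
Then
\[ \psi(K)\le\Phi(\bar\pi)=\frac{\Phi(\pi)+\Phi(\pi')}{2}-\frac\eps4\,Q,\qquad\text{where } Q=\sum_{i=1}^2\sum_{e\in I_i}(\pi_e-\pi'_e)^2. \]
Both $\Phi(\pi)\le\Psi_K(\pi)$ and $\Phi(\pi')\le\Psi_{K'}(\pi')$ are at most $\psi(K)+\gamma R$.
This has two consequences.
First, $Q\le4\gamma R/\eps$, so at most $4\gamma R/\eps^3$ of the terms of $Q$ have $|\pi_e-\pi'_e|>\eps$.
Second, $\Phi(\pi')\ge\psi(K)-\gamma R\ge\Psi_{K'}(\pi')-2\gamma R$.

For $u\in[0,1]$ let $X_u=\{e\in K':\pi'_e\ge u\}$ and $Y_u=\{e\in K':\pi'_e\le u\}$, and put
\[ \delta(u)=\bigl(\rank_1(X_u)-|I_1\cap X_u|\bigr)+\bigl(\rank_2(Y_u)-|I_2\cap Y_u|\bigr). \]
Both terms are nonnegative, so \eqref{eq:layers} gives $\int_0^1\delta(u)\,du\le\Psi_{K'}(\pi')-\Phi(\pi')\le2\gamma R$.

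Fix $j$, and choose $u\in[j\eps,(j+1)\eps]$ with $\delta(u)\le2\gamma R/\eps$.
By submodularity, $\rank_1(X_u\mid A_j)\le\rank_1(X_u)-|I_1\cap X_u\cap A_j|$.
Every element of $I_1\cap X_u$ outside $A_j$ has $|\pi_e-\pi'_e|>\eps$.
The same two statements hold for $\M_2$, $I_2$, $Y_u$ and $B_j$.
Since $S_j\subseteq K'=X_u\cup Y_u$, we get
\[ |S_j|\le\rank_1(X_u\mid A_j)+\rank_2(Y_u\mid B_j)\le\delta(u)+\frac{4\gamma R}{\eps^3}\le\frac{6\gamma R}{\eps^3}<\frac{\eps R}{4}. \]
By Lemma~\ref{lem:const}(i), the optimum for $\M_1/A_j$ and $\M_2/B_j$ is then less than $\eps R$.
Applying Fact~\ref{fact:edmonds} to this pair, and using $\rank(X)\le\rank(X\mid A)+\rank(A)$, we obtain
\[ r\le\rank_1(A_j)+\rank_2(B_j)+\eps R\qquad\text{for every }j. \]

It remains to average over $j$.
For $j\ge2$, the quantity $\eps\,\rank_1(A_j)$ is at most the integral of $\rank_1(\{\pi\ge u\})$ over $[(j-2)\eps,(j-1)\eps]$.
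For $j\le1/\eps-3$, the quantity $\eps\,\rank_2(B_j)$ is at most the integral of $\rank_2(\{\pi\le u\})$ over $[(j+2)\eps,(j+3)\eps]$.
At most four ranks remain, and each is at most $R$.
By \eqref{eq:layers} and \eqref{eq:psi},
\[ r\le\Psi_K(\pi)+5\eps R\le(1+\eps)\,r(K)+\gamma R+5\eps R\le r(K)+7\eps R.\qedhere \]
\end{proof}

\paragraph{Putting Everything Together.}
We can now prove the last theorem.

\Upper*

\begin{proof}
Start with $K=\emptyset$ and run $\lceil2/\gamma\rceil$ phases.
By \eqref{eq:psi}, some phase increases $\psi$ by at most $\gamma R$.
Since $K$ only grows, Lemma~\ref{lem:phase} shows that the final set has $r(K)\ge r-7\eps R$.
Each phase adds at most $R/\eps$ elements, so $|K|=O(R/\eps^5)$ throughout.

For Step~1 we use the projected subgradient method.
For a convex function on a domain of diameter $d$, with subgradients of norm at most $G$, it reaches error $\eta$ in $O(1+d^2G^2/\eta^2)$ steps~\cite[Theorem~3.2]{Bub15}.
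The function $\Psi_K$ is convex, being a maximum of convex functions.
Once the players exchange maximizers $I_1$ and $I_2$ at the current point, both know a subgradient of norm at most $6\sqrt R$.
With $d=\sqrt{|K|}$ and $\eta=\gamma R$, Step~1 takes $\poly(1/\eps)$ rounds of $n$ bits each.
Step~2 takes $O(\Lambda(n/(\eps R)))\le\poly(1/\eps)\cdot\Lambda(n/r)$ rounds.

Finally, run the auction algorithm (Fact~\ref{fact:auction}) on $K$ with $\Delta=\eps R$.
It takes $\poly(1/\eps)$ rounds and returns at least $r(K)-2\eps R\ge r-9\eps R\ge(1-36\eps)r$ elements.
Rescaling $\eps$ by a constant completes the proof.
\end{proof}

\end{document}
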